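# Label Efficient Prediction on Fixed and Random Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Helmbold and Panizza gave an optimal algorithm for predicting with $N$ Boolean experts, one of them perfect, when at most $L$ labels may be requested. Their adversary watches the requests. We determine how far their long-run mistake rate can be improved when the sequence is fixed in advance, and when the instances are drawn independently from a worst-case distribution. For all $N$ and $L$ with $s=N-1-L\ge1$, the best possible improvement is a factor of $\Theta(\sqrt{N/s})$ on fixed sequences and $\Theta(N/s)$ on random instances. We also find exact constants. If $k\ge1$ is fixed and $L^k\ll N\ll L^{k+1}$, then fixed sequences allow no asymptotic improvement on the rate $k/L$. Random instances lower it to $(1+o(1))c_k/L$, where $c_k=\max_\lambda\lambda\Pr[\mathrm{Poisson}(\lambda)<k]$.

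## 1 INTRODUCTION

Card players know better than to show their hands, but what does a learning algorithm gain by hiding which labels it has seen? We answer this question, up to constant factors, in the label efficient prediction model of Helmbold and Panizza [HP97]. We also find how much more the learner gains when the instances are random.

In this model the learner predicts $T$ Boolean labels using the advice of $N$ experts, one of which is always right. It sees a label only by requesting it. With $N-1$ requests it can avoid all mistakes, since it can settle every disagreement among the remaining experts. With a budget of $L\le N-2$ requests, the number of mistakes grows linearly in $T$. We study the rate of this growth.

Helmbold and Panizza first ask which bounds can be achieved on every sequence. Their main result is an optimal strategy, called PS, for a game in which the adversary also sees the requests and reacts to them. They leave the case of random instances as an open problem. There are thus three problems to compare, and the adaptive game gives an upper bound for the other two.

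We show that all three differ. Let $s=N-1-L$ be the number of labels the learner has to save. For $1\le s\le N/2$ the optimal rates are as follows.

| Source of the instances | Mistakes per trial |
|---|---|
| adaptive adversary | $\Theta(1/N)$ |
| fixed sequence | $\Theta(\sqrt{s/N^3})$ |
| independent random draws | $\Theta(s/N^2)$ |

The square root comes from the birthday paradox. The learner secretly postpones testing a few experts, and it saves a label whenever two of them are refuted together. An adversary that merges the experts into random groups shows that nothing better is possible. More generally, for every $N$ and $L$, the rate on fixed sequences is within a constant factor of the geometric mean of the other two rates.

When there are many more experts than labels, the three rates have the same order, and we look at leading constants. Suppose $L^k\ll N\ll L^{k+1}$. Then fixed sequences are asymptotically as hard as the adaptive game. Our lower bound here also holds when only the expected number of requests is limited. For $N\gg L$ and $T\gg L$, it raises the constant in the bound $2T/(9L)$ of [HP97, Theorem 1] to the best possible value, 1, and it applies to all learners. Random instances help by a factor that tends to $k/c_k$. This factor is $e$ for $k=1$ and approaches 1 as $k$ grows.

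The closest work to ours is [HP97]. Cesa-Bianchi, Lugosi, and Stoltz [CBLS05] found the order of the minimax regret when no expert is perfect. Castro, Hellström, and van Erven [CHvE23] showed how to reduce the probability of a request while retaining full-information bounds, including the bound for a perfect expert. These results do not separate the three sources above. Filmus, Hanneke, Mehalel, and Moran [FHMM24] separate oblivious from adaptive adversaries in multiclass prediction with bandit feedback. Their gap depends on the number of classes and is bounded when there are two.

For long sequences, our random model becomes pool-based active learning. Dasgupta [Das05] and Hanneke and Yang [HY15] give general bounds for that problem in terms of the splitting index and the star number. Their bounds do not determine leading constants. To our knowledge, the constants $c_k$ are new in active learning, although they are known as throughputs of random access channels that can receive $k$ packets at once [GVS89].

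Several of our tools are borrowed. Sampling labels at random to find the errors of a mistake-bounded learner goes back to apple tasting [HLL92]. Hiding a few positive instances among repeated negative ones is the basic adversary of [HLL92, HP97]. Singletons are the standard hard class for active learning, and finding counterexamples by sampling is due to Angluin [Ang88].

Section 2 defines the models and states the main results, and Section 3 collects some simple bounds. Sections 4 and 5 treat fixed sequences and random instances. Section 6 combines the results.

## 2 NOTATION AND MODEL

We identify an instance with the vector $x\in\{0,1\}^N$ of the experts' advice. One expert $h$ is the *target*, and the label of $x$ is $x(h)$. On each of $T$ trials the learner sees an instance, predicts its label, and decides whether to request it. The learner knows $N$, $T$, and $L$, and may randomize. Unless stated otherwise, it makes at most $L$ requests, whatever answers it receives.

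As in [HP97], a *mistake* is a wrong prediction on a trial with no request. Counting all wrong predictions would add at most $L$ and leave the rates below unchanged. The *version space* is the set of experts that agree with all requested labels.

We consider the minimax expected number of mistakes in three settings.

- In the *adaptive game*, the adversary sees the past requests, and each label need only agree with some member of the version space. The value is $v(N,T,L)$.
- For *fixed sequences*, the adversary chooses the target and all instances in advance. The value is $F(N,T,L)$.
- For *random instances*, the adversary chooses the target and a distribution $D$, both unknown to the learner. The instances are drawn independently from $D$. The value is $R(N,T,L)$.

Clearly $R\le F\le v$. All three values are nondecreasing in $N$, since experts can be duplicated.

We use two facts from [HP97]. First, PS attains $v$, and no randomized learner does better in the adaptive game (Theorems 12 and 13). Second, for $T>L$ we have $v(N,T,L)=(T-L)\,a(N,L)$, where $a(N,L)\le1/2$ does not depend on $T$ (Theorem 8 and Lemma 3). The other two rates are
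$$f(N,L)=\limsup_{T\to\infty}\frac{F(N,T,L)}T,\qquad r(N,L)=\lim_{T\to\infty}\frac{R(N,T,L)}T .$$
The second limit exists by Lemma 6. Our lower bounds on $f$ also hold for the lower limit. We omit the arguments when they are clear, and always write $s=N-1-L$.

**Theorem 1** *For all $N\ge2$ and $0\le L\le N-2$,*
$$f=\Theta\Big(a\sqrt{\frac sN}\Big)\qquad\text{and}\qquad r=\Theta\Big(a\,\frac sN\Big),$$
*with absolute implied constants. In particular, $f=\Theta(\sqrt{ar})$.*

For the second result, let $\psi_j(\lambda)=\lambda^je^{-\lambda}/(j-1)!$ and
$$c_k=\max_{\lambda>0}\sum_{j=1}^k\psi_j(\lambda)=\max_{\lambda>0}\lambda\Pr[\mathrm{Poisson}(\lambda)<k].$$
Thus $c_1=1/e$ and $c_2\approx0.840$. The function $\psi_j$ increases up to $\lambda=j$ and decreases afterwards, so a maximizing $\lambda$ is at most $k$, and $c_k\le k$. Taking $\lambda=k/2$ gives $c_k\ge k/4$ by Markov's inequality. Taking $\lambda=k-k^{2/3}$ shows that $c_k/k\to1$.

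**Theorem 2** *For every $\delta\in(0,1)$ there is a $C\ge1$ such that the following hold for all integers $k\ge1$ and $L\ge Ck$.*

*(a) If $N\ge(CL/k)^k$, then $f\ge(1-\delta)k/L$ and $r\ge(1-\delta)c_k/L$.*

*(b) If $N\le(L/(Ck))^{k+1}$, then $a\le(1+\delta)k/L$ and $r\le(1+\delta)c_k/L$.*

**Corollary 3** *Let $L\to\infty$. If $k\ge1$ is fixed, $N/L^k\to\infty$, and $N/L^{k+1}\to0$, then*
$$a\sim f\sim k/L\qquad\text{and}\qquad r\sim c_k/L.$$
*If instead $\ln N/\ln L\to\infty$ and $\ln N=o(L)$, then $a\sim f\sim r$.*

## 3 PROPERTIES OF THE MODELS

We begin with two elementary estimates for the adaptive game. The first is implicit in the recurrence of [HP97]. The proof below shows that it holds even when the target is chosen at the start.

**Lemma 4** *If $L\le N-2$, then $a\ge1/(L+2)$.*

**Proof.** Use $L+2$ experts and choose the target uniformly. While the version space $V$ has at least two members, present an instance on which only its first member predicts 1. Put $p=1/|V|$ when $|V|\ge2$, and $p=0$ otherwise. The target is uniform on $V$, so a trial with no request gives a mistake with conditional probability at least $p$.

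If $|V|=n\ge2$, then $n-2$ labels remain. A request therefore requires $n\ge3$. It changes $p$ to 0 with probability $1/n$, and to $1/(n-1)$ otherwise. Hence $p$ is a martingale. By optional stopping, each of the first $T-L$ trials with no request gives a mistake with probability at least $1/(L+2)$. □

For upper bounds we use the following *level procedure*. Let $k,m\ge1$ be integers with $N\le m^{k+1}$. The procedure keeps a set $V$ of experts and a level $j$. Initially $V$ contains all experts and $j=0$. It predicts with the majority of $V$, breaking ties toward 0.

At a level $j<k$, an instance is *heavy* if more than $m^{k-j}$ members of $V$ oppose the majority. At level $k$, it is heavy if any member does. A *counterexample* is an instance that is not heavy and on which the majority is wrong. When given the label of a heavy instance or a counterexample, the procedure deletes the wrong experts from $V$. After a counterexample it also increases $j$. It ignores all other labels.

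We always have $|V|\le m^{k+1-j}$, and no counterexample exists at level $k$. Each heavy label deletes at least $m^{k-j}$ experts. The procedure therefore processes at most $k$ counterexamples and at most $(k+1)m$ heavy labels.

**Lemma 5** *If $N\le m^{k+1}$ and $n=L-(k+1)m\ge0$, then $a\le k/(n+1)$.*

**Proof.** Run the level procedure and request every heavy label. Also request the labels of $n$ randomly selected trials. When $t$ trials and $\ell$ selections remain, the current trial is selected with probability $\ell/t$.

Put $z=(t-\ell)/(\ell+1)$ and consider the potential $(k-j)z$. If $\ell\ge1$, then $z$ becomes $(t-\ell)/\ell$ after a selection and $(t-\ell-1)/(\ell+1)$ otherwise. Its expectation is unchanged. A counterexample causes a mistake with probability $(t-\ell)/t$, and the possible increase in $j$ lowers the expected potential by the same amount. If $\ell=0$, then $z$ drops by 1, and a mistake is possible only when $j<k$. Hence $v\le k(T-n)/(n+1)$ for $T>L$. □

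On random instances the learner can afford to wait for the instances it wants. A *pool strategy* knows $D$, adaptively requests the labels of at most $L$ points in its support, and outputs a predictor $g$. Its error is $\mathrm{err}(g)=D\{x:g(x)\ne x(h)\}$.

**Lemma 6** *The limit $r(N,L)$ exists and equals $\sup_D\inf\max_h\mathbf E[\mathrm{err}(g)]$, where the infimum is over pool strategies for $D$.*

**Proof.** Each kind of learner can simulate the other. The details are in Appendix A. □

## 4 PREDICTION ON FIXED SEQUENCES

Consider a learner that requests labels only when its version space $V$ is divided. We say that a request eliminating $n$ experts *saves* $n-1$ labels. If $n\ge2$, we say that those experts *collide*. When the total saving is $\sigma$, the number of labels left is
$$|V|-1-s+\sigma. \tag{1}$$
Once $\sigma\ge s$, the learner is *safe*: it can settle every further disagreement and make no more mistakes. Until then, fewer than $2s$ experts have collided, since $n\le2(n-1)$ for $n\ge2$.

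An adaptive adversary can repeat an instance that isolates one expert until its label is requested. An adversary that cannot see the requests has to move on without knowing who has been eliminated. The next two subsections determine what this costs it.

### 4.1 A LOWER BOUND FOR SAVING FEW LABELS

**Theorem 7** *If $0\le L\le N-2$ and $T\ge8N$, then*
$$F(N,T,L)\ge\frac T{96}\sqrt{\frac s{N^3}}.$$

**Proof.** Let $P_0$ be the partition of the experts into singletons. Obtain $P_{i+1}$ by pairing the blocks of $P_i$ uniformly at random and merging each pair. One block is left alone if their number is odd. Then $P_i$ has $n_i=\lceil N/2^i\rceil$ blocks. Let $I$ be the first index with $n_I=1$.

The sequence has phases $0,\dots,I-1$. In phase $i$, take the blocks of $P_i$ in order of their first members, and present the indicator vector of each for
$$\tau_i=\Big\lfloor\Big(\frac32\Big)^i\frac T{8N}\Big\rfloor\ge\Big(\frac32\Big)^i\frac T{16N}$$
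trials. Since $n_i\le2N/2^i$ for $i<I$, this takes at most $(T/4)\sum_i(3/4)^i\le T$ trials. Pad with zero vectors. Choose the target uniformly, independently of the partitions.

Fix the learner's coins. In the *null run*, every request is answered with 0. An expert *survives phase $i$* if it lies in no block requested in phases $0,\dots,i$ of the null run. If the target survives phase $i$, the real run agrees with the null run through that phase.

Let $u_i$ be the number of blocks of $P_i$ that contain a survivor of phase $i$. Regard phase $I$ as empty, so that $u_I\le1$. Let $d_i$ count the merges, in passing to $P_{i+1}$, that join two of these $u_i$ blocks. If the null run makes $L_i$ requests in phase $i$, then $u_0\ge N-L_0$ and $u_{i+1}\ge u_i-d_i-L_{i+1}$. Therefore
$$\sum_{i<I}d_i\ge N-L-1=s. \tag{2}$$

The value $u_i$ is determined by $P_0,\dots,P_i$. Two given blocks are paired with probability at most $1/(n_i-1)$, so
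$$\mathbf E[d_i\mid P_0,\dots,P_i]\le\frac{u_i(u_i-1)}{2(n_i-1)}\le\frac{2^iu_i^2}{2N}.$$
Call phase $i$ *expensive* if $u_i\ge2$ and $u_i\ge\frac13(2/3)^i\sqrt{sN}$. Since $d_i=0$ when $u_i\le1$, the expected sum of $d_i$ over the other phases is at most
$$\frac s{18}\sum_{i\ge0}(8/9)^i=\frac s2.$$
By (2) and Markov's inequality, some phase is expensive with probability at least $1/2$.

In an expensive phase, each of the $u_i$ blocks is presented $\tau_i$ times without a request. There is a survivor inside the block and another outside it. Each of these predictions is therefore a mistake for at least one choice of target. Averaging over the target gives at least
$$\frac{u_i\tau_i}N\ge\frac{T\sqrt{sN}}{48N^2}$$
mistakes. Averaging over the partitions and the learner's coins completes the proof. □

### 4.2 A MATCHING PREDICTION STRATEGY

**Theorem 8** *There is an absolute constant $N_0$ such that, for $N\ge N_0$, $1\le s\le N/6400$, and $T\ge N$,*
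$$F(N,T,L)=O\Big(T\sqrt{\frac s{N^3}}\Big).$$

The strategy secretly marks about $\sqrt{sN}$ experts and lets each of them dissent about $T/N$ times without being tested. The adversary does not have time to exhaust all these allowances one expert at a time. It must make the experts dissent in groups, and then marked experts collide. To control the chance that too few collisions occur, the strategy works in stages with growing allowances.

Set $q=40\sqrt{s/N}$ and $J=\lceil(2\ln N)/s\rceil$. For $1\le j\le J$, set
$$b_j=2j^3,\qquad n_j=\Big\lfloor\frac N{16j^5}\Big\rfloor,\qquad\theta_j=\Big\lceil\frac{4Tb_j}N\Big\rceil.$$
For $N_0$ large enough,
$$n_j\ge\frac N{32j^5},\qquad b_J+2\le2\sqrt N,\qquad qb_J\le1. \tag{3}$$
For the last inequality, note that $q\le1/2$ handles $J=1$, while $J\ge2$ implies $s<2\ln N$.

**Bookkeeping.** Keep a set $U$, a stage number $j$, and a counter for each expert. Initially $U$ contains all experts, $j=1$, and the counters are zero. On each trial do the following.

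1. Let $\hat y$ be the majority vote of $U$, with ties going to 0. Any expert whose advice differs from $\hat y$ is a *dissenter*.
2. While $U$ contains at least $b_j$ dissenters, remove the first $b_j$ of them from $U$. They form a *block* of stage $j$. Upon forming the $n_j$th block of the stage, declare the stage complete, increase $j$, and reset the counters.
3. The dissenters still in $U$ are *excused* on this trial. Increase their counters by 1, and remove from $U$ those whose counters reach $\theta_j$.

If stage $J$ is completed, the bookkeeping ends at once, and no expert is excused on that trial. The bookkeeping depends only on the advice, so on a fixed sequence it is deterministic.

**Prediction Strategy.** Mark each expert independently with probability $q$. Then act as follows on each trial.

- If the version space $V$ is unanimous, follow it and make no request.
- Otherwise, if safe, request the label.
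- Otherwise, predict $\hat y$. Request the label unless $V$ contains exactly one dissenter and that dissenter is both marked and excused.

The learner *gives up*, and predicts arbitrarily, if it needs a label and has none. It also gives up if it is still unsafe after the trial that completes stage $J$.

**Proof of Theorem 8.** Step 2 removes at most $\sum_jN/(8j^2)\le N/4$ experts in all. For step 3, count each increment in stage $j$ as $1/\theta_j$ of a removal. A trial contributes at most $b_j/\theta_j\le N/(4T)$, so step 3 also removes at most $N/4$ experts. Thus $|U|\ge N/2$ throughout.

Consider the final set $U$ and, for each trial that forms a block, the set of non-dissenters in $U$. These are at most $N$ fixed sets, each of size at least $N/4$. Let $\mathcal E$ be the event that each contains at least $qN/8=5\sqrt{sN}$ marked experts. Chernoff's bound gives $\Pr[\mathcal E^c]\le Ne^{-\sqrt N}$.

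On a trial that forms no block, $U$ contains the final set and has fewer than $b_J$ dissenters. So on $\mathcal E$, at every trial of the bookkeeping, the number of marked non-dissenters in $U$ is at least
$$5\sqrt{sN}-b_J\ge3s+2. \tag{4}$$

Call a block *good* if it has at least two marked members. We claim that on $\mathcal E$, after any trial of the bookkeeping that leaves the learner unsafe, the following hold.

(i) The learner has never lacked a label that it needed.

(ii) Every marked member of $U$ is in $V$ or has collided.

(iii) Every good block formed so far contains an expert that has collided.

We argue by induction over the trials. At the start of the trial, fewer than $2s$ experts have collided. By (4) and (ii), $V$ contains at least $s+2$ non-dissenters. By (1) a label is available, which gives (i).

A request showing $\hat y$ to be wrong would eliminate all these non-dissenters and make the learner safe. We may therefore assume that only dissenters are eliminated. A marked dissenter that stays in $U$ is excused, so it can be eliminated only together with another dissenter. This gives (ii).

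Finally, suppose that a new block has two marked members, neither of which has collided. Both were in $U$ at the start of the trial, so both are in $V$. The label is then requested and they collide. This gives (iii) and proves the claim.

Call a stage *bad* if it is completed with fewer than $2s$ good blocks. The blocks are disjoint. Hence, on $\mathcal E$, the learner is safe by the end of any trial that completes a stage which is not bad.

The blocks of stage $j$ are good independently. By (3), each is good with probability at least
$$\binom{b_j}2q^2(1-q)^{b_j-2}\ge\frac{j^6q^2}e.$$
A completed stage thus has at least $50sj/e>18sj$ good blocks in expectation. By Chernoff's bound, stage $j$ is bad with probability at most $e^{-sj}$. Conditioning on the target being marked can only lower this probability.

Suppose that $\mathcal E$ holds and stage $J$ is not bad. Then the learner never gives up. A mistake can occur only when the target is marked and excused, on a trial that leaves the learner unsafe. The target is excused at most $\theta_j\le10j^3T/N$ times in stage $j$. For $j\ge2$, a mistake in that stage also requires stage $j-1$ to be bad. Since $e^{-sJ}\le N^{-2}$, the expected number of mistakes is at most
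$$T\big(Ne^{-\sqrt N}+N^{-2}\big)+\frac{10qT}N\sum_{j\ge1}j^3e^{-(j-1)}=O\Big(T\sqrt{\frac s{N^3}}\Big).\qquad\square$$

**Remark:** PS itself does not achieve this bound. Let $N\ge3$ and $L=N-2$, and repeat one instance on which only the target predicts 1. With $L+d$ trials left and no request made yet, PS requests with probability $1/(1+d\,a(N-1,L-1))$. By Lemma 4, its expected number $M_d$ of further mistakes satisfies
$$M_d\ge\frac d{d+N-1}(1+M_{d-1}).$$
Induction gives $M_d\ge d/N$. On fixed sequences PS is therefore suboptimal by a factor of order $\sqrt N$.

### 4.3 A SHARP LOWER BOUND FOR MANY EXPERTS

With enough experts, the adversary can do without seeing the requests. It presents decoys of random lengths, and uses a few spare experts to make each decoy look like the start of a costly run.

**Theorem 9** *For every $\delta\in(0,1)$, the following holds for all sufficiently large $C$. Let $k\ge1$, $L\ge Ck$, $N\ge(CL/k)^k$, and $T\ge CL$. Suppose that a learner makes at most $L$ requests in expectation on every fixed sequence with a perfect expert. Then it makes at least $(1-\delta)kT/L$ mistakes in expectation on some such sequence.*

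**Proof.** We choose a small $\eta>0$, and then take $C$ large in terms of $\eta$. Asymptotic notation in this proof refers to $\eta\to0$ and is uniform in $k$, $L$, and $T$. Put
$$J=\lceil\eta^{-3}\rceil,\qquad\rho=1-e^{-\eta},\qquad W=\sum_{j=1}^Je^{-\eta^2j}.$$
Let $\Lambda$ take the value $j\in\{1,\dots,J\}$ with probability $e^{-\eta^2j}/W$, and let $\mu=\mathbf E\Lambda$. Then $\rho\sim\eta$ and $W\sim\mu\sim\eta^{-2}$. Put
$$G=\lceil\eta L\rceil+k,\qquad\Delta=\Big\lfloor\frac{(1-\eta)T}{G\mu}\Big\rfloor\sim\frac{\eta T}L.$$

The experts are the Boolean $G\times J$ matrices with at most $k$ nonzero rows. Their number is at most $\binom Gk2^{Jk}\le(e2^JG/k)^k\le N$. Each cell is an instance, on which every expert predicts its own entry.

For a set $S$ of at most $k$ rows, build a random sequence as follows. The target has independent Bernoulli($\rho$) entries in the rows of $S$ and zeros elsewhere. Go through the rows in order. In a row of $S$, present all $J$ cells. In any other row $i$, present the first $\Lambda_i$ cells, where $\Lambda_1,\dots,\Lambda_G$ are independent copies of $\Lambda$. Each presented cell is repeated $\Delta$ times.

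Pad a short sequence with zero vectors. On a long sequence, extend the learner past trial $T$ by having it predict 0 without requests. This preserves its bound on requests. For large $C$ we have $kJ\le\eta G\mu/2$, so the length exceeds $T$ only if $\sum_i\Lambda_i>(1+\eta/2)G\mu$. Since $G\ge\eta C$, Chebyshev's inequality makes this probability at most $1/J$. The expected number of mistakes made after trial $T$ in rows of $S$ is therefore at most $k\Delta$.

Now choose a uniform $k$-set $S$ and a uniform row $i\in S$. Couple the sequences for $S$ and $S\setminus\{i\}$ so that they agree before row $i$. Condition on $S$, $i$, this common past, and the learner's coins. Let $Z$ be the set of columns in which the learner would make a request if all of row $i$ were presented and every answer were 0. Write $z_j=|Z\cap\{1,\dots,j\}|$.

On the sequence for $S\setminus\{i\}$, the learner makes at least $z_{\Lambda_i}$ requests in row $i$, and $\Lambda_i$ is independent of $Z$. Given $S\setminus\{i\}$, the row $i$ is uniform among the other $G-k+1$ rows. Averaging over everything gives
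$$\mathbf E\,z_{\Lambda_i}\le\frac L{G-k+1}\le\frac1\eta. \tag{5}$$

On the sequence for $S$, consider a column $j\notin Z$. With probability $e^{-\eta z_j}$, all earlier cells of the row that lie in $Z$ have label 0. The learner then makes no request in column $j$, and each of its predictions there is wrong with probability at least $\rho$. Since $\rho\sum_{j\in Z}e^{-\eta z_j}\le1$, the conditional expected number of mistakes in row $i$ is at least
$$\Delta\Big(\rho\sum_{j=1}^Je^{-\eta z_j}-1\Big).$$
By Jensen's inequality and (5),
$$\mathbf E\sum_{j=1}^Je^{-\eta z_j}=W\,\mathbf E\exp(\eta^2\Lambda_i-\eta z_{\Lambda_i})\ge We^{\eta^2\mu-1}.$$
Row $i$ is uniform in $S$. So the expected number of mistakes in the first $T$ trials is at least
$$k\Delta\big(\rho We^{\eta^2\mu-1}-2\big)\sim kT/L.$$
The sequence was drawn independently of the learner's coins, and the theorem follows. □

## 5 PREDICTION ON RANDOM INSTANCES

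By Lemma 6 we may work with pool strategies throughout this section. For the lower bounds we choose the target uniformly, so it suffices to consider deterministic strategies.

### 5.1 SAVING FEW LABELS

**Theorem 10** *If $0\le L\le N-2$, then $r\ge(s+1)/N^2$. If also $s\le N/8$, then $r\le15s/N^2$.*

**Proof.** Let $D$ be uniform on the $N$ unit vectors. When all answers are 0, at least $s+1\ge2$ of these vectors are never requested. The corresponding targets all lead to the same output. At each unrequested vector, this output is wrong for at least one of those targets. This proves the lower bound.

For the upper bound, keep requesting points that have at least two members of the version space $V$ on each side. Each such request saves a label. If the strategy becomes safe, which takes at most $s\le L$ requests, it finishes with zero error.

Otherwise it reaches a version space $V$, of size $n\ge N-2s\ge3N/4$, in which at most one member opposes the majority at any point of the support. Let $\epsilon_i$ be the probability that member $i$ does so. As $\sum_i\epsilon_i\le1$, at least $n/2$ members have $\epsilon_i\le2/n$. Choose a uniformly random set $B$ of $s+1\le n/2$ such members.

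For every $i\in V\setminus B$ with $\epsilon_i>0$, request a point at which $i$ opposes the majority. There are enough labels by (1). If one of these experts is right, output it. Otherwise output the majority vote of $V$. The error is zero unless the target is in $B$, so its expectation is at most
$$\frac{s+1}{n/2}\cdot\frac2n\le\frac{15s}{N^2}.\qquad\square$$

### 5.2 A SHARP LOWER BOUND FOR MANY EXPERTS

We next show that randomly chosen experts behave like independent coin flips until the learner has found $k$ positive labels, however it chooses its requests.

**Theorem 11** *For every $\delta\in(0,1)$ and all sufficiently large $C$, if $k\ge1$, $L\ge Ck$, and $N\ge(CL/k)^k$, then $r\ge(1-\delta)c_k/L$.*

**Proof.** Let $\lambda$ attain the maximum defining $c_k$, so that $k/4\le\lambda\le k$. Fix a small $\eta\le1/5$, and put $p=\lambda/L\le1/C$ and $M=\lceil L/\eta\rceil$. Draw $N$ experts as functions on $\{1,\dots,M\}$, with all values independent Bernoulli($p$). Let $D$ be uniform on these $M$ points. We let the strategy see the index of a point, which can only help it. We may assume that it requests exactly $L$ distinct points.

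An *outcome* $\omega=(Q,y,g)$ consists of a set $Q$ of $L$ points, labels $y$ on $Q$, and predictions $g$ off $Q$. There are at most $4^M$ outcomes. For an expert $h$, let
$$X_\omega(h)=\mathbf 1[h|_Q=y]\cdot|\{x\notin Q:g(x)\ne h(x)\}|.$$
For a random expert the two factors are independent. The first has mean $\pi=p^{|y|}(1-p)^{L-|y|}$, where $|y|$ counts the ones in $y$. The second is a sum of independent bits, with mean $\nu\ge p(M-L)\ge1$. Hence $\mathbf EX_\omega=\pi\nu$ and $\mathbf EX_\omega^2\le2\pi\nu^2$.

For $N$ independent copies of a nonnegative variable $X$, the probability that their average is below $(1-\eta)\mathbf EX$ is at most $\exp(-\eta^2N(\mathbf EX)^2/(2\mathbf EX^2))$ [Mau03]. Thus
$$\frac1N\sum_hX_\omega(h)\ge(1-\eta)\,\pi\,p(M-L) \tag{6}$$
fails with probability at most $e^{-\eta^2N\pi/4}$. If $|y|<k$ and $C\ge8e^2$, then
$$N\pi\ge\Big(\frac{CL}k\Big)^k\Big(\frac k{4L}\Big)^{k-1}e^{-2k}=\frac{4L}k\Big(\frac C{4e^2}\Big)^k\ge\frac{CL}{e^2}.$$
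For $C$ large in terms of $\eta$, a union bound gives a set of experts satisfying (6) for every outcome with $|y|<k$. Fix this set.

A deterministic strategy assigns an outcome to each string of $L$ answers, and each expert agrees with exactly one of these outcomes. Sum (6) over the strings with fewer than $k$ ones and divide by $M$. The average error is at least
$$(1-\eta)^2\,p\,\Pr[\mathrm{Binomial}(L,p)<k].$$
The total variation distance between Binomial($L,p$) and Poisson($Lp$) is at most $p$ [BH84]. Also, $\Pr[\mathrm{Poisson}(\lambda)<k]=c_k/\lambda\ge1/4$. The error is therefore at least $(1-\eta)^2(1-4/C)\,c_k/L$. □

### 5.3 AN ASYMPTOTICALLY OPTIMAL STRATEGY

**Theorem 12** *For every $\delta\in(0,1)$ and all sufficiently large $C$, if $k\ge1$, $L\ge Ck$, and $N\le(L/(Ck))^{k+1}$, then $a\le(1+\delta)k/L$ and $r\le(1+\delta)c_k/L$.*

The strategy samples until it finds a counterexample, and spends a few labels to check that the next predictor is no worse than the last. Its error rates then form a nonincreasing sequence. The following lemma shows that the worst such sequence is constant.

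**Lemma 13** *Let $\lambda_1\ge\dots\ge\lambda_k>0$. Let $\phi_j$ be the density of a sum of independent exponential variables with rates $\lambda_1,\dots,\lambda_j$. Then $\sum_{j=1}^k\phi_j(1)\le c_k$.*

**Proof.** See Appendix B. □

**Proof of Theorem 12.** Take $m=\lceil L/(Ck)\rceil$, so that $N\le m^{k+1}$ and $(k+1)m\le4L/C$. Lemma 5 gives
$$r\le a\le\frac k{(1-4/C)L}.$$
This proves the bound on $a$. Since $c_k/k\to1$, it also proves the bound on $r$ for all $k\ge k_0(\delta)$. Assume now that $k<k_0(\delta)$.

We use the level procedure. To form a *candidate*, request heavy points of the support until none remain, and take the majority vote. Every point of the support at which the current candidate errs is then a counterexample. A candidate at level $k$ has zero error.

Accept the first candidate. Let $n=(1-\eta)L$ for a small $\eta>0$, and run an artificial clock that rings as a Poisson process of rate $n$. At each ring, draw a point from $D$ and request its label. If the accepted predictor $g$ is right, ignore the point. If it is wrong, pause the clock and do the following.

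1. Give the counterexample to the level procedure and form a new candidate $g'$.
2. Request the labels of $\lceil2\log_2L\rceil$ independent points from $D$ conditioned on $\{g'\ne g\}$. This set has positive probability, since it contains the point at which $g$ was found wrong.
3. If $g'$ is right on all these points, accept it in place of $g$. Otherwise return to step 1 with one of its errors as the counterexample, keeping the same $g$.

Output the predictor that is accepted at time 1.

Ignore the budget for the moment, and let the process run forever. There are at most $k$ tests. If $\mathrm{err}(g')>\mathrm{err}(g)$, then $g'$ is wrong on more than half of the conditional distribution, so it passes with probability at most $L^{-2}$. Let $\epsilon_1,\dots,\epsilon_K$ be the successive positive errors of the accepted predictors. Then $K\le k$, and the sequence is nonincreasing except with probability $k/L^2$.

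The location of the next error is independent of the time spent waiting for it, and the other samples are ignored. So, given the sequence of accepted predictors, their holding times are independent exponentials with rates $\lambda_j=n\epsilon_j$. The density at time 1 of the moment the $j$th predictor is replaced is
$$\phi_j(1)=\lambda_j\Pr[\text{the $j$th predictor is held at time 1}].$$
For a nonincreasing sequence, Lemma 13 now bounds the conditional expected error of the output:
$$\frac1n\sum_{j\le K}\phi_j(1)\le\frac{c_k}n.$$

By time 1, the number of requests is at most $4L/C+k\lceil2\log_2L\rceil$ plus a Poisson($n$) variable. For large $C$, this exceeds $L$ with probability $e^{-\Omega(\eta^2L)}$. If the budget runs out, stop and output anything. The expected error is at most
$$\frac{c_k}{(1-\eta)L}+\frac k{L^2}+e^{-\Omega(\eta^2L)}.$$
Choosing $\eta$ small and then $C$ large proves the theorem. □

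## 6 COMPARING THE THREE MODELS

Theorem 2 is the combination of Theorems 9, 11, and 12. We now prove the other two statements of Section 2.

**Proof of Theorem 1.** For $N<N_0$, all three rates lie between $2/N_0^2$ and $1/2$, so the claim holds. Let $N\ge N_0$.

If $s\le N/2$, then Lemmas 4 and 5, with $k=1$ and $m=\lceil\sqrt N\rceil$, give $a=\Theta(1/N)$. For $s\le N/6400$, the result thus follows from Theorems 7, 8, and 10.

For $s>N/6400$, it suffices to show that $r=\Omega(a)$, since $r\le f\le a$. Theorem 10, applied to $\min\{N,2L+2\}$ experts, gives $r=\Omega(1/(L+1))$.

Take $C$ from Theorem 2 with $\delta=1/2$. Let $k$ be the least positive integer for which either $L<4C^3k$ or $N<(CL/k)^k$. If $k\ge2$, then part (a) applies to $k-1$ and gives $r\ge(k-1)/(8L)$. In all cases, therefore, $r=\Omega(k/(L+1))$.

If $L<4C^3k$, this says that $r=\Omega(1)$, and we are done. Otherwise
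$$N<(CL/k)^k\le\big(L/(2Ck)\big)^{2k+1},$$
and part (b), applied to $2k$, gives $a\le3k/L$. □

**Proof of Corollary 3.** The first statement is immediate from Theorem 2. For the second, fix $\delta$ and the corresponding $C$. Let $k$ be the least positive integer with $N<(CL/(k+1))^{k+1}$. The assumptions imply that $k\to\infty$ and $k=o(L)$. By minimality, part (a) applies to $k$.

Since $\ln(L/k)\to\infty$, part (b) eventually applies to $k'=\lceil(1+\delta)k\rceil$. Hence
$$\frac ra\ge\frac{(1-\delta)c_k}{(1+\delta)k'}\to\frac{1-\delta}{(1+\delta)^2}.$$
Letting $\delta\to0$ completes the proof. □

## 7 CONCLUSIONS

For prediction with a perfect expert and a hard label budget, we have determined how pessimistic the adaptive game of [HP97] is. Its rate can be improved by more than a constant factor exactly when the learner has to save a vanishing fraction of the $N-1$ labels. When it has to save one label, the best possible improvements have order $\sqrt N$ on fixed sequences and order $N$ on random instances. When $N$ lies well between consecutive positive powers of $L$, the leading constants are known for all three sources.

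Some questions remain. We have not found the constants when $N$ is proportional to a power of $L$. For $N=\Theta(L)$, they would describe how the advantage of secrecy fades as experts are added. Also, our bounds for fixed sequences hold for short horizons, whereas Lemma 6 lets $T$ grow with $N$ and $L$ held fixed. It would be useful to know how many random instances are needed to approach the rate $r$.

## APPENDICES

### A Proof of Lemma 6

Write $r^*$ for the value of the pool problem. Given an on-line learner and a distribution $D$, choose $t$ uniformly from $\{1,\dots,T\}$ and simulate the learner on $t-1$ draws from $D$. With its coins fixed, output the function that gives its prediction on trial $t$. This is a pool strategy. Its expected error is the learner's expected number of wrong predictions divided by $T$. Hence $R(N,T,L)\ge Tr^*-L$.

Conversely, let an on-line learner observe $T_0=\lceil T^{1/4}\rceil$ instances without requests, and let $\hat D$ be their empirical distribution. There are only $2^N$ possible instances. The expected total variation distance between $D$ and $\hat D$ therefore tends to 0, uniformly in $D$. Moreover, with probability at least $1-T_02^NT^{-1/2}$, every observed instance has probability at least $T^{-1/2}$ under $D$.

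The learner now runs a pool strategy for $\hat D$ whose expected error under $\hat D$ is at most $r^*+1/T$ for every target. It serves each request by waiting for the desired instance. On the event above, the expected total wait is at most $L\sqrt T$. Afterwards it predicts with the strategy's output. Its expected number of mistakes is at most $Tr^*+o(T)$, uniformly in $D$ and the target. □

### B Proof of Lemma 13

Let $E_1,\dots,E_k$ be independent exponential variables of rate 1, and put
$$\Gamma_j=\sum_{i\le j}E_i,\qquad S_j=\sum_{i\le j}\frac{E_i}{\lambda_i},\qquad\mu_j=\frac{\Gamma_j}{S_j}.$$
The variable $\Gamma_j$ has density $x^{j-1}e^{-x}/(j-1)!$. It is independent of the proportions $(E_i/\Gamma_j)_{i\le j}$, and hence of $\mu_j$. Since $S_j=\Gamma_j/\mu_j$, conditioning on $\mu_j$ gives
$$\phi_j(1)=\mathbf E\,\psi_j(\mu_j).$$

The number $1/\mu_j$ is a weighted average of $1/\lambda_1,\dots,1/\lambda_j$, so it is at most $1/\lambda_{j+1}$. In turn, $1/\mu_{j+1}$ is a weighted average of $1/\mu_j$ and $1/\lambda_{j+1}$. Thus $\mu_1\ge\dots\ge\mu_k$ on every outcome.

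Let $\mu=\max_i\min\{\mu_i,i\}$ and fix $j$. By definition, $\mu\ge\min\{\mu_j,j\}$. The terms of the maximum with $i\le j$ are at most $j$, and those with $i\ge j$ are at most $\mu_j$. So $\mu\le\max\{\mu_j,j\}$.

Thus $\mu$ lies between $\mu_j$ and the point $j$ at which $\psi_j$ peaks. It follows that $\psi_j(\mu_j)\le\psi_j(\mu)$ for every $j$, and
$$\sum_{j=1}^k\psi_j(\mu_j)\le\sum_{j=1}^k\psi_j(\mu)\le c_k.$$
Taking expectations proves the lemma. □
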